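# The Worst-Case Performance of Bid-Price Controls for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Bid-price controls are known to be suboptimal in general and asymptotically optimal on any fixed network. We ask what fraction of the optimal expected revenue they guarantee over all networks. Requests are independent, fares are continuously distributed, itineraries use at most $L$ legs, and each leg has at least $B$ seats. We show that the guarantee of the best bid-price control, even one that may be revised in every period, lies between $L^{-1/B}/11$ and $C(\ln L/L)^{1/B}$ for an absolute constant $C$. The benchmark is the optimal dynamic policy itself. When $L\to\infty$ and $B/\sqrt{\ln L}\to\infty$, the guarantee is asymptotic to the root $y\in(0,1)$ of $y-1-\ln y=(\ln L)/B$, and fixed bid prices attain it. In that regime the guarantee cannot be improved by any family of acceptance rules that is specified in advance of the problem and has Vapnik–Chervonenkis dimension polynomial in the number of legs. This covers virtual nesting and interaction terms of any fixed degree. In particular, as $L\to\infty$, bid prices are asymptotically optimal uniformly over networks if and only if $B/\ln L\to\infty$.

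(*Bid Prices*; *Revenue Management*; *Dynamic Programming*; *Worst-Case Analysis*; *Virtual Nesting*; *Asymptotic Analysis*)

## Introduction and Overview

A bid-price control keeps one number for each leg of a network. It sells an itinerary when the fare covers the total of these numbers over the legs used. The method goes back to Simpson (1989) and Williamson (1992).

Talluri and van Ryzin (1998) asked how close such controls come to optimality and gave two answers. On a two-leg example, the optimal policy earns 10% more than any bid-price control. On a fixed network whose demand and capacity are scaled up, a single fixed vector of bid prices is asymptotically optimal.

Three questions remain. How large can the loss be? How much capacity makes it small, whatever the network? And can it be removed by revising the prices more skillfully, or by adding the interaction terms proposed by Curry (1992)?

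We answer these questions in the worst case, for independent requests with continuous fares. Let $\rho_{\rm BP}(L,B)$ be the fraction of optimal revenue that the best bid-price control guarantees when itineraries have at most $L$ legs and legs have at least $B$ seats. Our first main result (Theorem 2) is that, for all $L\ge3$ and $B\ge1$,

$$\tfrac1{11}L^{-1/B}\le\rho_{\rm BP}(L,B)\le C\Big(\frac{\ln L}{L}\Big)^{1/B}.$$

With one seat per leg, therefore, every bid-price control may earn as little as $O(\ln L/L)$ of the optimum.

Our second main result (Theorems 3 and 4) identifies the guarantee to within a factor $1+o(1)$ when $L\to\infty$ and $B/\sqrt{\ln L}\to\infty$. For example, its limit is about 16% if $B\sim\ln L$ and about 62% if $B\sim10\ln L$. The limit is the same for fixed bid prices, for optimally revised bid prices, and for every richer scheme of polynomial dimension in the sense of Definition 2. In this regime, the simplest control has the best worst-case guarantee of them all.

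The hard problems behind these results use general sets of legs as itineraries, and a great many of them. For fixed $B$, however, a loss by a power of $L$ already occurs in a single hotel with at most $3L$ products (Theorem 1).

### Related Literature

Much of the work after Talluri and van Ryzin (1998) holds the network fixed and scales demand and capacity. Jasin and Kumar (2013) analyze bid prices from the deterministic linear program in this regime. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded loss with other re-solving policies. Adelman (2007) and Topaloglu (2009) compute bid prices that depend on time and on remaining capacity. Akan and Ata (2009) construct near-optimal martingale bid prices in a rate-based model. Our upper bounds apply to every method of computing bid prices in the discrete model.

Guarantees in terms of $L$ are also known. Ma et al. (2020) give a policy that earns $1/(L+1)$ of the optimum. Correa et al. (2022) obtain the same fraction of the hindsight optimum with fixed item prices, and show that this is tight. Feldman et al. (2015) had earlier shown that fixed item prices can do poorly with complementary items. Chawla et al. (2019) show that on a line, prices on bundles lose only a factor logarithmic in $L$. Chawla et al. (2025) study dynamic item prices for buyers without complementarities.

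The closest work is that of Fotakis et al. (2025). They guarantee a fraction $\Omega(L^{-1/B})$ of the hindsight optimum with a fixed menu of bundles. They also show that no online policy can guarantee more than $O((\ln L/L)^{1/(B+1)})$ of it. Similarly, Agrawal et al. (2014) show in a random-order model that approaching the hindsight optimum requires capacities logarithmic in the number of resources.

These impossibility results apply to the optimal policy too, so they do not separate bid prices from it. Ours compare a restricted control with the optimal policy. Since hindsight is the stronger benchmark, Theorem 2 also shows that $1/B$ is the correct exponent for dynamic item prices against hindsight.

Several ingredients are borrowed. Proposition 1 applies the standard device of pricing against reduced capacity (Hajiaghayi et al. 2007, Chawla et al. 2017, Fotakis et al. 2025) to the convex program of Talluri and van Ryzin, and we claim no novelty for it. The network in §3.2 starts from a familiar integrality-gap example. We make that example robust in the way Malkhi et al. (2000) boost quorum systems. Random set systems with no large packing, which we use in §4, also appear in Fotakis et al. (2025).

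### Organization of the Paper

Section 1 defines the model and the classes of controls, and §2 gives the guarantee for fixed bid prices. In §3 we bound the performance of all bid-price controls, first in a hotel and then on general networks. In §4 we treat richer control schemes and derive the exact asymptotics. Conclusions and open questions are in §5.

## 1. Formulation

We use the model of Talluri and van Ryzin (1998), without group requests. There are $m$ legs with integer capacities $x=(x^1,\dots,x^m)$, and finitely many itineraries. Each itinerary uses one seat on every leg of a nonempty set $S$. It is *available* if none of these legs is sold out.

In each of $T$ periods at most one request arrives, consisting of an itinerary and a fare. Periods are independent and their distributions are known. Fares are positive and bounded, and their distributions have no atoms. A request must be accepted or refused on arrival. Let $J^*>0$ be the largest expected revenue of a nonanticipating policy, which is the value of the usual dynamic program. For a vector $\mu$, write $\mu(S)=\sum_{i\in S}\mu^i$.

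DEFINITION 1. *A* rule *is a function $u(S,r)\in\{0,1\}$ of a set of legs and a fare. A* scheme *$\mathcal U$ specifies a family $\mathcal U_m$ of rules for each number of legs $m$. A $\mathcal U$-*control *selects a rule $u\in\mathcal U_m$ at the start of each period. It accepts that period's request $(S,r)$ if and only if $u(S,r)=1$ and $S$ is available.*

The selection may be randomized. It may depend in any way on the problem data and on all past requests, and it may use unlimited computation. *Bid-price controls* are the controls of the scheme with rules $\mathbf 1\{r\ge\mu(S)\}$, $\mu\in\mathbb R^m$. Negative prices are allowed. A bid-price control is *fixed* if it uses the same $\mu$ throughout.

We measure the richness of a scheme by Vapnik–Chervonenkis (VC) dimension. The VC dimension of a family of sets is the largest size of a set on which the family induces every subset.

DEFINITION 2. *A scheme has* order *$d$, for an integer $d\ge1$, if for every $m$ the acceptance sets $\{S:u(S,r)=1\}$, with $u\in\mathcal U_m$ and $r>0$, form a family of VC dimension at most $(m+1)^d$.*

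Three examples show the scope of this definition.

- Bid prices have order 1, since their acceptance sets are half-spaces.
- Comparing the fare with a polynomial of degree $d$ in the incidence vector of $S$ gives a scheme of order $d$. Curry's interaction terms are the case $d=2$.
- Displacement-adjusted virtual nesting accepts when $r-\mu(S\setminus\{i\})$ clears a threshold on each leg $i\in S$. Its acceptance sets are intersections of $m$ half-spaces of the cube. They have VC dimension $O(m^2\log m)$ (Blumer et al. 1989), so the scheme has finite order.

Unrestricted tables with one threshold for every set of legs do not have finite order.

Throughout, $L\ge3$ and $B\ge1$ are integers. Let $\mathcal P(L,B)$ be the class of problems in which every itinerary has at most $L$ legs and every capacity is at least $B$. Writing $J^\pi$ for the expected revenue of a control $\pi$, define

$$\rho_{\mathcal U}(L,B)=\inf_{\mathcal P(L,B)}\ \sup_{\mathcal U\text{-controls }\pi}\ \frac{J^\pi}{J^*}.$$

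We write $\rho_{\rm BP}$ for bid-price controls and $\rho_{\rm F}$ for fixed bid-price controls. Every hard problem constructed below has identically distributed periods and exactly $B$ seats on each leg.

Our bounds involve the function

$$I(y)=y-1-\ln y,\qquad 0<y\le1,$$

and its decreasing inverse $\varphi:[0,\infty)\to(0,1]$. We use the facts that $e^{-1-t}\le\varphi(t)\le e^{-t}$, that $1-\varphi(t)\sim\sqrt{2t}$ as $t\to0$, and that $I(1/2)>1/6$. The function $I$ enters through the Chernoff bound.

LEMMA 1. *Let $X$ be a sum of indicators revealed one at a time. Suppose their conditional expectations, given the past, always add up to at most $yb$, where $0<y\le1$ and $b>0$. Then $P(X\ge b)\le e^{-bI(y)}$.*

PROOF. An indicator $\xi$ with conditional mean $p$ has conditional expectation $E\,y^{-\xi}\le e^{(1/y-1)p}$. The usual supermartingale argument gives $E\,y^{-X}\le e^{(1-y)b}$. Now apply Markov's inequality. □

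## 2. A Guarantee for Fixed Bid Prices

We compute the fixed bid prices of Talluri and van Ryzin (1998) as if only a fraction $y$ of the seats existed.

PROPOSITION 1. *For all $L$ and $B$,*

$$\rho_{\rm F}(L,B)\ \ge\ \Big(1-\frac1{2B}\Big)\,\varphi\Big(\frac{\ln(2BL)}{B}\Big)\ \ge\ \frac1{11}L^{-1/B}.\tag{1}$$

PROOF. Let $y=\varphi(\ln(2BL)/B)$. Let $g(\mu)$ be the expected sum of $(r-\mu(S))^+$ over all requests $(S,r)$. For $\mu\ge0$, any feasible collection of sales has total bid price at most $\mu x$. Hence $J^*\le g(\mu)+\mu x$.

Let $\mu$ minimize $g(\mu)+y\mu x$ over $\mu\ge0$, and say that a request *qualifies* if $r\ge\mu(S)$. Because fares have no atoms, $g$ is differentiable. Its gradient is $-n$, where $n^i$ is the expected number of qualifying requests that use leg $i$. The optimality conditions give $n\le yx$ and $\mu n=y\mu x$. The expected total fare of the qualifying requests is therefore

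$$g(\mu)+\mu n=g(\mu)+y\mu x\ge yJ^*.$$

Under the fixed prices $\mu$, a qualifying request is refused only if one of its legs $i$ appears in at least $x^i$ earlier qualifying requests. By independence and Lemma 1, this has probability at most $Le^{-BI(y)}=1/(2B)$, conditional on the current request. This proves the first inequality. The second follows from $\varphi(t)\ge e^{-1-t}$, $(2B)^{1/B}\le2$ and $4e<11$. □

The rest of the paper shows how little can be gained, in the worst case, over this simple control.

## 3. Worst-Case Suboptimality of Bid-Price Controls

Prices low enough to admit valuable itineraries may be forced to admit harmful ones as well. We first show this in a hotel. We then build a network on which the effect is nearly as strong as Proposition 1 permits.

### 3.1. A Hotel Counter Example

In a hotel the legs are nights and the itineraries are intervals of nights.

THEOREM 1. *For all $L$ and $B$ there is a hotel problem with at most $L$ nights, $B$ rooms and at most $3L$ itineraries in which every bid-price control earns at most $43BL^{-1/(2B)}J^*$.*

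PROOF. Let $b=\lfloor L^{1/B}\rfloor$. The claim is trivial if $b=1$, so assume $b\ge2$ and take $m=b^B$ nights. For $j=0,\dots,B$, divide the nights into consecutive *blocks of level $j$*, each of length $b^j$. The single block of level $B$ is the *full stay*. Put $f_j=4Bb^{j-B}$. Demand is given in Table 1, with $T$ large enough that the probabilities sum to at most one.

**Table 1. Data for the Hotel Counter Example**

| Itinerary | Probability per period | Fare is uniform on |
|---|---|---|
| Full stay | $B/T$ | $[1,2]$ |
| Each block of level $j<B$ | $1/(\sqrt b\,T)$ | $[f_j,2f_j]$ |
| Each single night, at a discount | $mB^2b/T$ | $(0,1/(mBb)]$ |

The number $X$ of requests for the full stay has mean $B$ and variance at most $B$. Accepting only these requests shows that

$$J^*\ge E\min\{X,B\}=B-\tfrac12E|X-B|\ge B/2.$$

Now fix a bid-price control. All requests for blocks of level below $B$ have expected total fare at most $8B^2/\sqrt b$. At most $mB$ sales are possible, so discount sales bring at most $1/b$.

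Consider the periods in which no night is sold out and some price is negative. Each yields a discount sale with probability at least $mB^2b/T$. The expected number of such periods is therefore at most $T/(Bb)$, and full stays sold in them bring at most $2/b$.

In any other period, a full stay can be sold only if no night is sold out, $\mu\ge0$ and $\sum_i\mu^i\le2$. Call such a period *open*. In an open period, at most a fraction $1/(2B)$ of the blocks of level $j<B$ have price above $f_j$.

Declare all blocks of level 0 *ripe* from the start. A block of level $j+1$ becomes ripe when one of its sub-blocks of level $j$ is sold while ripe. By induction, a ripe block of level $j$ contains a night that has been sold at least $j$ times. Let $z_j$ be the fraction of blocks of level $j$ that are not ripe. Then $z_0=0$, and $z_B=1$ in every open period.

In an open period, consider the blocks of level $j<B$ that are ripe, have price at most $f_j$, and lie in a block of level $j+1$ that is not ripe. They make up a fraction at least $z_{j+1}-z_j-1/(2B)$ of the $b^{B-j}$ blocks of their level. Each is sold with probability $1/(\sqrt b\,T)$, and its sale lowers $z_{j+1}$ by $b^{j+1-B}$. The expected decrease of $z_1+\dots+z_B$ in the period is thus at least

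$$\frac{\sqrt b}{T}\sum_{j=0}^{B-1}\Big(z_{j+1}-z_j-\frac1{2B}\Big)=\frac{\sqrt b}{2T}.$$

The sum $z_1+\dots+z_B$ starts at $B$, never increases and stays nonnegative. So the expected number of open periods is at most $2BT/\sqrt b$, and full stays sold in them bring at most $4B^2/\sqrt b$.

The control earns at most $15B^2/\sqrt b$ in total. The result follows from $J^*\ge B/2$ and $b\ge L^{1/B}/2$. □

The policy that outperforms all bid prices here is an ordinary minimum-length-of-stay restriction.

### 3.2. The Worst Case over All Networks

THEOREM 2. *There is an absolute constant $C$ such that, for all $L$ and $B$,*

$$\frac1{11}L^{-1/B}\le\rho_{\rm F}(L,B)\le\rho_{\rm BP}(L,B)\le C\Big(\frac{\ln L}{L}\Big)^{1/B}.$$

Only the last inequality needs proof. We construct *regular* itineraries, many of which can be sold together, and *blocking* itineraries, at most $B$ of which can be sold. The difficulty is that a control could shut out all blocking itineraries by overpricing a few legs. We arrange that doing so also shuts out almost all regular demand.

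Fix an integer $s\ge10$ and put

$$N=2s(B+1),\quad \ell=\binom{N-1}{B},\quad \gamma=\frac{e^{-4}}{B+1},\quad k=\Big\lceil\frac{12\ln(2Bs)}{\gamma}\Big\rceil,\quad \theta=\frac{\gamma k}6 .$$

Then $3s\le\ell\le(4es)^B$, $k\le700(B+1)\ln(2Bs)$ and $\theta\ge2\ln(2Bs)$.

Call the numbers $1,\dots,N$ *routes*. For every set of $B+1$ routes, create a *corridor* of $k(B+1)$ legs, which is said to serve those routes. Each route is served by $\ell$ corridors. There are $2s\ell\le e^k$ corridors and $m=2s\ell k(B+1)$ legs in all. We color the legs with $ks$ colors, divided into $k$ groups of $s$.

LEMMA 2. *There is a coloring with the following properties.*

(i) *Every color has between $1$ and $4\ell(B+1)$ legs.*

(ii) *For every set $D$ of at most $\gamma ks$ colors, fewer than $s$ corridors contain $k$ or more legs with colors in $D$.*

PROOF. Color the legs independently and uniformly. Each color has $2\ell(B+1)$ legs on average. By Lemma 1 and $\ell\ge3s$, property (i) fails with probability at most $2ks\,e^{-2s(B+1)}<1/2$.

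For a given $D$, a given corridor has $k$ or more legs with colors in $D$ with probability at most

$$\binom{k(B+1)}{k}\gamma^k\le\big(e(B+1)\gamma\big)^k=e^{-3k}.$$

There are at most $2^{ks}$ choices of $D$ and at most $e^{ks}$ choices of $s$ corridors. So (ii) fails with probability at most $2^{ks}e^{ks}e^{-3ks}<1/2$. □

Fix such a coloring. There are three kinds of itinerary.

- A *regular* itinerary picks one color from each group and uses all legs of these $k$ colors. Its fare is uniform on $[1,2]$.
- A *blocking* itinerary picks a route. In each corridor serving that route, it uses all legs except at most $k-1$. Its fare is uniform on $[6,7]$.
- A *local* itinerary uses one leg. Its fare is uniform on $(0,1/(mB)]$.

All itineraries of these forms are offered. None has more than $4k\ell(B+1)$ legs.

At most $B$ blocking sales are possible. Indeed, take any $B+1$ blocking itineraries, with repetitions allowed. Some corridor serves all their routes. Together they omit at most $(B+1)(k-1)$ of its $k(B+1)$ legs, so they have a leg in common.

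The next lemma shows that bid prices cannot separate regular from blocking demand.

LEMMA 3. *Consider any state, and any prices that are nonnegative on the legs not sold out. Suppose that at least a fraction $e^{-\theta}$ of the regular itineraries are available and have price at most $2$. Then some blocking itinerary is available and has price at most $6$.*

PROOF. Let $p_a$ be the total price of the legs of color $a$, with $p_a=\infty$ if one of them is sold out. The $k$ colors of a uniformly chosen regular itinerary are independent. Markov's inequality therefore gives

$$e^{-\theta}\le e^{2\theta}\prod_{h=1}^k\Big(\frac1s\sum_{a\in\text{group }h}e^{-\theta p_a}\Big)\le\exp\Big(2\theta-\frac1s\sum_a\big(1-e^{-\theta p_a}\big)\Big).$$

Since $1-e^{-t}\ge\min\{t,1\}/2$ for $t\ge0$, it follows that

$$\sum_a\min\{\theta p_a,1\}\le6\theta s=\gamma ks.$$

Let $D=\{a:\theta p_a>1\}$. Then $|D|\le\gamma ks$. The legs with colors outside $D$ are not sold out, and their total price is at most $6s$.

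By Lemma 2(ii), fewer than $s$ corridors contain $k$ or more legs with colors in $D$. These corridors serve fewer than $s(B+1)=N/2$ routes. For each remaining route, take all legs in its corridors whose colors are outside $D$. This gives an available blocking itinerary for each of more than $N/2$ routes. Every leg belongs to at most $B+1$ of them, so the cheapest has price at most $6s(B+1)/(N/2)=6$. □

PROOF OF THEOREM 2. Put

$$\eta=\varphi\Big(\frac{\ln(48/\gamma)}{B}\Big)\ge e^{-10},\qquad K=\Big\lceil\frac{\eta Bs}2\Big\rceil\le Bs,\qquad \Lambda=2Ke^{\theta/2}.$$

In each period, a request for a uniformly chosen regular itinerary arrives with probability $\Lambda/T$. Each individual blocking or local itinerary is requested with probability $mB\Lambda/T$. Take $T$ large enough that these probabilities sum to at most one.

*The optimal revenue.* Consider the policy that accepts only regular requests, whenever they are available, until it has made $K$ sales. For the analysis, let it continue beyond period $T$ if necessary.

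A color is *full* once it has been sold $B$ times. Let $f_h$ be the fraction of full colors in group $h$ after $K-1$ sales. Then $f_h\le(K-1)/(Bs)<1/2$. Each sale picks uniformly among the colors of each group that are not full, so it picks a given color with conditional probability at most $2/s$. Since $2(K-1)/s\le\eta B$, Lemma 1 gives

$$Ef_h\le e^{-BI(\eta)}=\gamma/48.$$

With probability at least $1/2$, then, $\sum_hf_h\le\gamma k/24=\theta/4$. On this event, the fraction of regular itineraries available before each of the $K$ sales is at least

$$\prod_h(1-f_h)\ge e^{-2\sum_hf_h}\ge e^{-\theta/2}.$$

Conditional on such a sequence of sales, each waiting time is geometric with mean at most $Te^{\theta/2}/\Lambda=T/(2K)$. By Markov's inequality, all $K$ sales occur by period $T$ with conditional probability at least $1/2$. Hence

$$J^*\ge K/4\ge\eta Bs/8.\tag{2}$$

*The revenue of a bid-price control.* Call a period *exposed* if some available local or blocking itinerary would be accepted at all of its fares. An exposed period yields a sale with probability at least $mB\Lambda/T$, and at most $mB$ sales are possible. So the expected number of exposed periods is at most $T/\Lambda$. The expected number of regular sales in them is at most 1.

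In a period that is not exposed, no leg with a remaining seat has a negative price, because its local itinerary would be accepted. Lemma 3 then shows that a regular request is accepted with probability less than $e^{-\theta}$. The expected number of regular sales in these periods is at most $\Lambda e^{-\theta}=2Ke^{-\theta/2}\le1$.

Regular, blocking and local sales therefore bring at most $4+7B+1\le12B$. With (2), every bid-price control satisfies

$$J^\pi/J^*\le96e^{10}/s.\tag{3}$$

*The choice of $s$.* Let $c=10^{-6}$ and $s=\lfloor c(L/\ln L)^{1/B}\rfloor$. If $s<10$, the theorem holds trivially for any $C\ge10/c$. Otherwise $10^B\le L$, so $2Bs\le L^2$. The length of an itinerary is then at most

$$4k\ell(B+1)\le5600(B+1)^2(4ec)^BL\le L.$$

The problem thus belongs to $\mathcal P(L,B)$, and (3) completes the proof. □

The two sides of Theorem 2 differ by a factor $O((\ln L)^{1/B})$. They agree up to an absolute constant once $B\ge\ln\ln L$.

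## 4. An Asymptotic Analysis of General Control Schemes

The arguments of §3 rely on additivity, so one might hope that interaction terms or nesting would escape them. We now give a bound that depends only on the order of the scheme.

### 4.1. An Upper Bound for Schemes of Finite Order

THEOREM 3. *Let $\mathcal U$ have order $d$, and suppose that $L\ge10^6dB^6\ln L$. Then*

$$\rho_{\mathcal U}(L,B)\le\frac y\eta,\quad\text{where}\quad y=\varphi\Big(\frac1{B+1}\ln\frac{L}{10^6dB^6\ln L}\Big),\quad \eta=\varphi\Big(\frac{2\ln(4B)}B\Big).\tag{4}$$

We arrange the itineraries in a tree so that those along any path can be sold together. At each node, a few randomly marked children continue the tree and the rest are decoys. Only a limited number of decoys fit in the network together. An unrestricted policy follows the marks, whereas a scheme of order $d$ has too few rules to pick them out.

Put

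$$M=2B(B+1),\quad w=\frac{yB}M,\quad K=\Big\lceil\frac{\eta B}w\Big\rceil,\quad m=\Big\lfloor\frac L{2w}\Big\rfloor,\quad\delta=\frac1{6M},\quad N=L^{10d}.$$

An unrestricted policy will make about $K$ sales, and a $\mathcal U$-control at most about $M$. Note that $M/K\le y/\eta$.

We record some estimates. Let $\lambda=(K+1)\ln N$ and

$$\Gamma=Le^{-BI(y)}/B^2=10^6dB^4e^{I(y)}\ln L\ge10^6.$$

The definitions give $M\le4B^2$, $w\le1/4$, $K\le8B^2/y$ and $L/4\le wm\le L/2$. Together with $1/y\le e^{1+I(y)}$ and $\Gamma\le L$, these imply

$$m\ge\frac{LB}{2y},\qquad\lambda\le\frac{\Gamma}{2000B^2},\qquad\max\{K,\lambda,1/\delta\}\le L,\qquad m+1\le L^2.\tag{5}$$

Take $m$ legs and a complete $N$-ary tree of depth $K$. The tree has fewer than $e^\lambda$ nodes. For each node $v$ other than the root, do the following independently:

- Draw a set $X_v$ that contains each leg independently with probability $w$.
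- *Mark* $v$ with probability $\delta$.

Let $F_v$ be the set of legs lying in at least $B$ of the sets $X$ on the path from the root to $v$, including $X_v$. At the root, $F$ is empty. If $v^-$ is the parent of $v$, define

$$S_v=X_v\setminus F_{v^-}.$$

Along any path from the root, each leg lies in at most $B$ of the sets $S_v$.

The root is *live*, and so is every marked child of a live node. The children of live nodes are *offered*, and their sets $S_v$ are the itineraries of the problem. An offered node that is not marked is a *decoy*.

LEMMA 4. *With positive probability, all of the following hold.*

(i) *The sets $S_v$ are distinct and nonempty and have at most $L$ legs. Every node $v$ of depth less than $K$ has at least $\delta N/2$ marked children and satisfies $|F_v|\le m/(2M)$.*

(ii) *Every list of $M$ decoys, with repetitions allowed, uses some leg more than $B$ times.*

(iii) *For every rule $u\in\mathcal U_m$, fare $r$ and set of legs $Z$, the set*

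$$Q=\{v\text{ offered}:\ u(S_v,r)=1,\ S_v\cap Z=\emptyset\}$$

*contains at most $2\delta|Q|+KL^{4d}$ marked nodes.*

PROOF. *Property* (i). Let $v$ have depth less than $K$. Since $(K-1)w\le\eta B$, Lemma 1 shows that a leg belongs to $F_v$ with probability at most $e^{-BI(\eta)}=1/(16B^2)\le1/(4M)$. Legs are independent, so Lemma 1 and (5) give

$$P\big(|F_v|>m/(2M)\big)\le e^{-m/(12M)}\le e^{-L/(96B)}.$$

By the lower-tail Chernoff bound, $v$ has fewer than $\delta N/2$ marked children with probability at most $e^{-\delta N/8}\le e^{-L/8}$.

Now let $v$ be any node other than the root. Lemma 1 gives $P(|X_v|>L)\le e^{-L/6}$. Let $S'$ be either the empty set or the set of another node no deeper than $v$. Then $X_v$ is independent of the pair $(S',F_{v^-})$. So each leg, independently, lies in exactly one of $S_v$ and $S'$ with probability at least $w/2$. Hence $P(S_v=S')\le e^{-wm/2}\le e^{-L/8}$.

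Altogether, (i) fails with probability at most $5e^{2\lambda-L/(96B)}<1/4$.

*Property* (ii). Condition on all marks and on the sets $X_v$ of the marked nodes. This determines the decoys and the sets $F$ of their parents. The sets $X_v$ of the decoys remain independent. We may suppose that all these sets $F$ have at most $m/(2M)$ legs, since otherwise (i) fails.

Fix a list of $M$ decoys. At least $m/2$ legs lie in none of their parents' sets $F$. The loads that the list places on these legs are independent. Each is distributed as $W=\sum_an_a\xi_a$, where the $n_a$ are the multiplicities in the list and the $\xi_a$ are independent indicators with mean $w$.

By Jensen's inequality, replacing $n_a\xi_a$ with a sum of $n_a$ independent copies of $\xi_a$ cannot increase $E(W-B)^+$. Making all these replacements turns $W$ into a binomial variable. Since $W\le M$,

$$M\,P(W>B)\ge E(W-B)^+\ge\binom M{B+1}w^{B+1}(1-w)^M.$$

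We bound the right side using

$$\binom M{B+1}\ge\frac34\,\frac{M^{B+1}}{(B+1)!},\qquad(1-w)^M\ge e^{-Mw-Mw^2}\ge e^{-yB-1/2},\qquad B!\le e\sqrt B\,(B/e)^B.$$

The result is

$$P(W>B)\ge q:=\frac{y\,e^{-BI(y)}}{12M\sqrt B}.$$

By (5), the list overloads no leg with probability at most $e^{-qm/2}\le e^{-\Gamma/192}$. There are at most $e^{M\lambda}\le e^{\Gamma/500}$ lists. So the probability that (i) holds and (ii) fails is less than $1/4$.

*Property* (iii). Fix a depth $t$. Condition on all the sets $X_v$ and on the marks at depths less than $t$. This determines the offered nodes of depth $t$ and their itineraries. Their marks remain independent.

Sauer's (1972) lemma states that a family of VC dimension at most $D$ induces at most $(n+1)^D$ subsets on any $n$ points. Let $Q_t$ be the part of $Q$ at depth $t$. As $u$, $r$ and $Z$ vary, $Q_t$ therefore takes at most $2^me^{\lambda(m+1)^d}$ values.

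For each value, the number $H$ of marked nodes in $Q_t$ satisfies $Ee^H\le e^{(e-1)\delta|Q_t|}$. Hence

$$P\big(H>2\delta|Q_t|+L^{4d}\big)\le e^{-L^{4d}}.$$

If none of these events occurs, summing over $t$ gives (iii). By (5), property (iii) thus fails with probability at most

$$K2^m\exp\big(\lambda(m+1)^d-L^{4d}\big)\le\exp\big(L+L^2+L^{2d+1}-L^{4d}\big)<1/4.$$

The three failure probabilities sum to less than one. □

PROOF OF THEOREM 3. Fix an outcome that satisfies Lemma 4. In each period, each offered itinerary is requested with probability $p$, where $pT=2K/(\delta^2N)$. Take $T$ large enough that the probabilities sum to at most one. Each period's fare is uniform on $[1,1+\delta]$, drawn independently of which itinerary, if any, is requested. By (i), this problem belongs to $\mathcal P(L,B)$.

Consider the policy that starts at the root, waits for a request for a marked child of its current node, accepts it, and moves to that child. Its sales lie on a path, so they are feasible. By (i), each wait has mean at most $2/(p\delta N)$. The $K$ waits together have mean at most $\delta T$, and Markov's inequality gives

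$$J^*\ge(1-\delta)K.$$

Now fix a $\mathcal U$-control. Let $Y$ be its expected number of sales and $G$ its expected number of sales of marked nodes. In any period, condition on the past, the selected rule and the fare. The nodes that would be accepted form a set $Q$ as in (iii), with $Z$ the set of sold-out legs. A sale has probability $p|Q|$, and a sale of a marked node has probability at most $2\delta p|Q|+pKL^{4d}$. Summing over periods and using (5),

$$G\le2\delta Y+\frac{2K^2L^{4d}}{\delta^2N}\le2\delta Y+\delta.$$

By (ii), at most $M-1$ sales are of decoys. So $Y\le M-1+G$, which gives $Y\le(M-1+\delta)/(1-2\delta)$. Since $\delta=1/(6M)\le1/24$,

$$\frac{J^\pi}{J^*}\le\frac{(1+\delta)(M-1+\delta)}{(1-2\delta)(1-\delta)K}\le\frac{(1+5\delta)(M-1+\delta)}{K}\le\frac MK\le\frac y\eta.\qquad\square$$

### 4.2. Asymptotic Worst-Case Optimality of Fixed Bid Prices

The bounds (1) and (4) meet when $B$ is large compared with $\sqrt{\ln L}$.

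THEOREM 4. *Let $\mathcal U$ be a scheme of fixed finite order that contains the bid-price rules. Let $\rho$ denote any one of $\rho_{\rm F}(L,B)$, $\rho_{\rm BP}(L,B)$ and $\rho_{\mathcal U}(L,B)$. Let $L\to\infty$, with $B$ depending on $L$.*

(a) *If $B/\sqrt{\ln L}\to\infty$, then*

$$\rho=(1+o(1))\,\varphi\Big(\frac{\ln L}B\Big).$$

(b) *If $B/\ln L\to\infty$ and $B=L^{o(1)}$, then*

$$1-\rho=(1+o(1))\sqrt{\frac{2\ln L}B}.$$

(c) *$\rho\to1$ if and only if $B/\ln L\to\infty$.*

PROOF. We have $\rho_{\rm F}\le\rho_{\rm BP}\le\rho_{\mathcal U}\le1$. Put $t=(\ln L)/B$. The identity $\ln\varphi(t)=\varphi(t)-1-t$ shows that $\ln\varphi$ is uniformly continuous on $[0,\infty)$. A change of $o(1)$ in the argument of $\varphi$ therefore changes its value by a factor $1+o(1)$.

(a) The argument of $\varphi$ in (1) is $t+o(1)$, which gives the lower bound. When the hypothesis of Theorem 3 holds, the argument that defines $y$ is

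$$t-\frac{\ln L}{B(B+1)}-O\Big(\frac{\ln B+\ln\ln L}{B}\Big)=t-o(1),$$

and the argument that defines $\eta$ is $o(1)$. So (4) gives the upper bound. Along values of $L$ for which the hypothesis fails, $t\to0$ and the bound $\rho\le1$ suffices.

(b) Here $t\to0$, and Theorem 3 applies for all large $L$. The argument in (1) and the argument that defines $y$ are both $(1+o(1))t$. The argument that defines $\eta$ is $o(t)$, and $1/B=o(\sqrt t)$. The claim follows from $1-\varphi(t)\sim\sqrt{2t}$.

(c) Sufficiency follows from (a). Conversely, suppose that $B\le\beta\ln L$ along a subsequence, for some constant $\beta$. Since $\rho$ is nondecreasing in $B$, part (a) bounds its upper limit along that subsequence by $\varphi(1/\beta)<1$. □

The proofs of (b) and (c) use only $\ln d=o(\ln L)$. These two statements therefore remain true for interaction terms of degree $d=L^{o(1)}$.

## 5. Conclusions

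The 10% gap in the example of Talluri and van Ryzin can grow to a factor of $L^{1/B}$, up to a factor $O((\ln L)^{1/B})$, and no further. As itineraries lengthen, bid prices are near optimal on every network exactly when capacity is large compared with $\ln L$. When $B/\sqrt{\ln L}\to\infty$, neither revising the prices nor moving to another scheme of fixed finite order improves the asymptotic guarantee of fixed bid prices computed against reduced capacity.

These are worst-case statements about long itineraries. The constants are large, and the networks of §3.2 and §4 are abstract set systems. The results do not say that dynamic bid prices are useless on a given network. Theorem 3 also does not cover controls that store an unrestricted threshold for each itinerary.

We leave three gaps open. The first is the factor $(\ln L)^{1/B}$ in Theorem 2. The second concerns fixed $B$, where Theorem 3 gives the exponent $1/(B+1)$ for general schemes while Theorem 2 gives $1/B$ for bid prices. Interaction terms might help in that range. The third is the exact exponent for hotels, which for fixed $B$ lies between $1/(2B)$ and $1/B$.

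## References

Adelman, D. 2007. Dynamic bid prices in revenue management. *Oper. Res.* **55** 647–661.

Agrawal, S., Z. Wang, Y. Ye 2014. A dynamic near-optimal algorithm for online linear programming. *Oper. Res.* **62** 876–890.

Akan, M., B. Ata 2009. Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Math. Oper. Res.* **34** 912–936.

Blumer, A., A. Ehrenfeucht, D. Haussler, M. K. Warmuth 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

Bumpensanti, P., H. Wang 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66** 2993–3009.

Chawla, S., T. Dang, Z. Huang, Y. Wang 2025. Multi-unit combinatorial prophet inequalities. arXiv:2505.16054.

Chawla, S., N. R. Devanur, A. E. Holroyd, A. R. Karlin, J. B. Martin, B. Sivan 2017. Stability of service under time-of-use pricing. *Proc. ACM Symposium on Theory of Computing*.

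Chawla, S., J. B. Miller, Y. Teng 2019. Pricing for online resource allocation: Intervals and paths. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Correa, J., A. Cristi, A. Fielbaum, T. Pollner, S. M. Weinberg 2022. Optimal item pricing in online combinatorial auctions. *Proc. Integer Programming and Combinatorial Optimization*.

Curry, R. E. 1992. Real-time revenue management: Bid price strategies for origins/destinations and legs. *Scorecard*, Aeronomics Inc., Atlanta, GA.

Feldman, M., N. Gravin, B. Lucier 2015. Combinatorial auctions via posted prices. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Fotakis, D., C. Platanos, T. Tolias 2025. Online resource allocation via static bundle pricing. arXiv:2512.16570.

Hajiaghayi, M. T., R. Kleinberg, T. Sandholm 2007. Automated online mechanism design and prophet inequalities. *Proc. AAAI Conference on Artificial Intelligence*.

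Jasin, S., S. Kumar 2013. Analysis of deterministic LP-based booking limit and bid price controls for revenue management. *Oper. Res.* **61** 1312–1320.

Ma, Y., P. Rusmevichientong, M. Sumida, H. Topaloglu 2020. An approximation algorithm for network revenue management under nonstationary arrivals. *Oper. Res.* **68** 834–855.

Malkhi, D., M. K. Reiter, A. Wool 2000. The load and availability of Byzantine quorum systems. *SIAM J. Comput.* **29** 1889–1906.

Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

Simpson, R. W. 1989. Using network flow techniques to find shadow prices for market and seat inventory control. Memorandum M89-1, MIT Flight Transportation Laboratory, Cambridge, MA.

Talluri, K., G. van Ryzin 1998. An analysis of bid-price controls for network revenue management. *Management Sci.* **44** 1577–1593.

Topaloglu, H. 2009. Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management. *Oper. Res.* **57** 637–649.

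Vera, A., S. Banerjee 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* **67** 1368–1391.

Williamson, E. L. 1992. Airline network seat control. Ph.D. Thesis, MIT, Cambridge, MA.
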